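# Sharp Error Rates for Maximum Likelihood in the Salient Feature Preference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood estimation from $m$ pairwise comparisons in the salient feature preference model of Bower and Balzano, and we determine its worst-case error up to universal constants. Let $H$ be the $d\times d$ Fisher information of one comparison, and let $\rho$ be the largest value of $x^TH^{-1}x$ over the feature differences $x$. For $m\gtrsim\rho\log(d/\delta)$, the worst-case squared error of the unconstrained estimator at confidence $1-\delta$ is of order
$$\frac{\operatorname{tr}H^{-1}}{m}+\frac{\|H^{-1}\|}{m}\left(\log\frac1\delta+\frac{\rho d}{m}+\frac{\rho^3d^2}{m^3}\right).$$
For well-conditioned features with $\rho\asymp d$, the worst-case error is therefore $\sqrt{d/m}+d^{5/2}/m^2$. Consistency requires $m\gg d^{5/4}$, and the parametric rate begins at $m\asymp d^{4/3}$, whereas the standard self-concordance analysis needs $m\gtrsim d^2$. We also give matching bounds when the fitted logits are constrained. For the constrained estimator of Bower and Balzano, we replace their bound by a minimax optimal one.

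## 1 Introduction

Rankings are often learned from pairwise comparisons, and such comparisons are often intransitive. Bower and Balzano (2020) explain this by letting each pair of items be judged on its own subset of salient features, while a single weight vector $w^*\in\mathbb R^d$ still determines the true ranking. Their main theorem bounds the Euclidean error of the maximum likelihood estimator (MLE) of $w^*$.

That theorem leaves two questions. First, its bound is exponential in the largest true logit $b^*$, even when the pairs with large logits are irrelevant to estimation. Second, it concerns the MLE over a constraint set defined by the unknown $b^*$. The synthetic experiments in the same paper drop the constraint, and one might expect it to be only a device of the proof.

The constraint does matter, as the following example shows. Suppose feature 1 is compared alongside many rarely salient features, and feature 2 is compared alone. Fitting the rare features slightly inflates the first weight. Now add a few comparisons that measure the difference of the first two weights very precisely. They supply most of the Fisher information about this difference. However, the logistic loss has bounded slope, so they can resist the inflation only with bounded force. The MLE overrules them, and its error is many times the Cramér–Rao standard deviation. We prove that nothing worse can happen for any features or selection function.

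We make three contributions.

1. We bound the error of the constrained and unconstrained MLE in every Euclidean seminorm. The leading term is the Cramér–Rao term (Theorem 1).
2. We show that every term of the bound is necessary, for every Fisher information matrix (Theorem 2). This yields the sharp exponents $5/4$ and $4/3$.
3. For the exact estimator of Bower and Balzano, we prove a minimax optimal bound that implies their theorem (Theorem 3).

### 1.1 Related Work

**Pairwise comparisons with features.** Shah et al. (2016) and Zhu et al. (2023) analyze constrained MLEs for the Bradley–Terry–Luce model without and with features. Like Bower and Balzano, they use the smallest curvature of the loss over the constraint set.

The closest work is that of Li and Xu (2026). For arbitrary fixed questionnaires, they give design-dependent sufficient conditions under which the unconstrained MLE exists and attains the minimax rate, governed by $\operatorname{tr}H^{-1}$, up to logarithmic factors. They first localize the estimator along every query direction. We do not compare our conditions with theirs design by design. Our Lemma 4 shows, however, that in the worst case the fitted logits are not localized until $m\gtrsim\rho\sqrt d$. Our bounds hold, and are sharp, well below that point.

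**Logistic regression in growing dimension.** The curvature inequality we use is the self-concordance of Bach (2010); see also Ostrovskii and Bach (2021). When only the leverage is controlled, the standard argument requires $m\gtrsim\rho d$. This is the condition of Jun et al. (2021), who leave the optimal condition open. It parallels the condition of Yohai and Maronna (1979) for robust regression.

Nearly linear sample sizes are known to suffice under additional regularity of the design (Portnoy, 1984; Chardon et al., 2024). Gaussian designs are understood in finer detail (Candès and Sur, 2020; Chen and Mazumdar, 2026). Sparse salient differences need not satisfy such assumptions. Chardon et al. (2026) find the worst-case likelihood ratio over all designs, but do not study estimation error.

**Bias of the MLE.** Our term $\rho d/m$ is the familiar second-order bias. It causes the $d^2$ barrier for a single linear functional (Portnoy, 1988; Mason et al., 2022; Lin et al., 2024). Our lower bound generates this bias through incidental parameters in matched pairs, an idea of Neyman and Scott (1948) and Andersen (1973). To our knowledge, its amplification to $\rho^3d^2/m^3$ and the matching upper bound are new.

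**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. Let $\sigma(s)=e^s/(1+e^s)$ and $h=\sigma'$. Throughout, $\delta\in(0,1/4]$ and $L=\log(1/\delta)$.

## 2 Model and Algorithm

**Salient feature preference model.** Items $1,\dots,n$ have known features $U_i\in\mathbb R^d$. A known selection function assigns a set $\tau(i,j)\subseteq[d]$ to each pair in $P=\{(i,j):i<j\}$. Let $x_{ij}$ be $U_i-U_j$ with the coordinates outside $\tau(i,j)$ set to zero.

We observe $m$ independent samples $(x_\ell,y_\ell)$. Here $x_\ell$ is the vector of a uniformly random pair, and $y_\ell\sim\mathrm{Bern}(\sigma(\langle w^*,x_\ell\rangle))$. The true ranking sorts the items by $\langle w^*,U_i\rangle$. We call $(U,\tau,w^*)$ an *instance*.

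**Selection function.** We allow any $\tau$. The top-$t$ function keeps the $t$ coordinates of $U_i-U_j$ that are largest in absolute value. Keeping all coordinates gives the Bradley–Terry–Luce model with features (FBTL).

**Algorithm: maximum likelihood estimation.** Define
$$\mathcal L_m(w)=\sum_{\ell=1}^m\Big[\log\big(1+e^{\langle w,x_\ell\rangle}\big)-y_\ell\langle w,x_\ell\rangle\Big],\qquad \mathcal W(b)=\Big\{w:\max_{P}|\langle w,x_{ij}\rangle|\le b\Big\},$$
and $b^*=\max_P|\langle w^*,x_{ij}\rangle|$. For $b\in[b^*,\infty]$, let $\hat w_b$ minimize $\mathcal L_m$ over $\mathcal W(b)$. Thus $\hat w_\infty$ is the ordinary MLE. If there is no unique minimizer, we take the error to be infinite. Each upper bound below therefore includes existence and uniqueness.

## 3 Theory

With $x$ the vector of a uniformly random pair, let
$$\Sigma=\mathbb E\,xx^T,\qquad \lambda=\lambda_{\min}(\Sigma),\qquad \beta=\max_P\|x_{ij}\|_\infty.$$
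We assume $\lambda>0$, which Bower and Balzano show is equivalent to identifiability. Their Theorem 1 states that, above a sample size threshold and with probability $1-\delta$,
$$\|\hat w_{b^*}-w^*\|^2\lesssim\frac{e^{2b^*}}{\lambda^2}\cdot\frac{(\beta^2d+\beta\sqrt d)\log(4d/\delta)}{m}.\tag{1}$$

Our bounds use the Fisher information and the associated leverage:
$$H=\mathbb E\big[h(\langle w^*,x\rangle)\,xx^T\big],\qquad \rho=\max_P x_{ij}^TH^{-1}x_{ij},\qquad \varepsilon=\frac\rho m.$$
Since $\frac14e^{-b^*}\Sigma\preceq H\preceq\frac14\Sigma$,
$$4d\le\rho\le4e^{b^*}\beta^2d/\lambda.\tag{2}$$
The upper bound can be very loose. In FBTL with $d=1$, $U_i=i$ and $w^*=1$, we have $b^*=n-1$, but $H\asymp1/n$ and $\rho\asymp n^3$.

The nonlinear part of the error is measured by
$$\Psi_b=\varepsilon d\,\min\{b,\;1+\varepsilon^2d\},\qquad\text{so that}\qquad\Psi_\infty=\varepsilon d+\varepsilon^3d^2.$$

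**Theorem 1 (Error of the MLE).** *Let $M$ be a fixed matrix with $d$ columns, and let $V=MH^{-1}M^T$. Suppose that either*

- *$b=\infty$ and $m\ge C\rho\log(d/\delta)$, or*
- *$b^*+1\le b<\infty$ and $m\ge C\rho\log(n/\delta)$.*

*Then with probability at least $1-\delta$,*
$$\|M(\hat w_b-w^*)\|\le\Big(1+C\sqrt{\varepsilon\log(d/\delta)}\Big)\sqrt{\frac{\operatorname{tr}V}{m}}+C\sqrt{\frac{\|V\|\,(L+\Psi_b)}{m}}.$$

Taking $M=I$ gives the Euclidean error. The first term is then the asymptotic root mean squared error of the MLE. For $b=\infty$, neither the estimator nor the bound involves $b^*$.

The proof, in Section 5 of the Supplement, expands the loss around the linear approximation to the MLE. It measures the remainder with a function that, like the loss, is quadratic near zero and linear far away. The fitted logits never need to be close to the true ones.

The next theorem shows that the bound cannot be improved.

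**Theorem 2 (Matching lower bound).** *Fix a positive definite $d\times d$ matrix $H_0$, and numbers $\rho_0\ge48d$, $\delta\le10^{-4}$ and $b\in[3,\infty]$. Consider the instances with $H=H_0$, $\rho\le\rho_0$, $b^*\le\log3$ and $n\le\rho_0$.*

*(a) If $m\le\frac1{48}\rho_0\log(d/\delta)$, then on one of these instances $\mathcal L_m$ has no unique minimizer in $\mathcal W(b)$, with probability greater than $\delta$.*

*(b) If $m\ge C\rho_0\log(d/\delta)$, then for every $M$ there is one of these instances on which, with probability greater than $\delta$,*
$$\|M(\hat w_b-w^*)\|^2\ge c\,\frac{\operatorname{tr}V+\|V\|(L+\Psi_b)}{m}.$$
*Here $\Psi_b$ is evaluated at $\varepsilon=\rho_0/m$.*

Part (b) concerns the MLE, not all estimators. The proof, in Section 6, chooses $\tau$ freely. The remark at the end of that section shows that $\Psi_b$ also appears for FBTL and for top-$t$ selection with $t\ge3$.

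For fixed $\delta$, the two theorems give the sample sizes that are sufficient for $\hat w_\infty$ and necessary in the worst case. In the table, $r_{\rm eff}=\operatorname{tr}H^{-1}/\|H^{-1}\|$. The last three rows follow by solving $\Psi_\infty\lesssim\operatorname{tr}V/\|V\|$.

| Goal | Order of $m$ |
|---|---|
| Existence and uniqueness | $\rho\log(2d)$ |
| Error $O(\sqrt{d/m})$ in the Fisher norm, $M=H^{1/2}$ | $\rho\,d^{1/3}$ |
| Euclidean error $O(\sqrt{\operatorname{tr}H^{-1}/m})$ | $\rho\max\{d/r_{\rm eff},\,(d^2/r_{\rm eff})^{1/3}\}$ |
| One linear functional at its Cramér–Rao scale | $\rho\,d$ |

Theorem 1 asks for one unit of slack in the constraint. The next result needs none, so it covers the estimator in (1).

**Theorem 3 (Tightly constrained MLE).** *If $b^*\le b<\infty$ and $m\ge C\rho\log(d/\delta)$, then with probability at least $1-\delta$,*
$$\|\hat w_b-w^*\|^2\le C\min\Big\{\frac{e^b}{\lambda},\;(1+b)\|H^{-1}\|\Big\}\frac{d+L}{m}.$$

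Section 7 proves this and shows that no estimator improves on $e^bd/(\lambda m)$ in the worst case. At $b=b^*$, the bound improves (1) by at least the order of
$$e^{b^*}\cdot\frac{\beta^2}{\lambda}\cdot\frac{d\log(4d/\delta)}{d+L},$$
and each of these three factors is at least one.

Nothing is lost through our different sample size condition. If that condition fails, (2) shows that the right side of (1) is at least $ce^{b^*}/\lambda$. Every $w\in\mathcal W(b^*)$ satisfies $\|w-w^*\|^2\le4(b^*)^2/\lambda$, so (1) then holds trivially.

We close this section with three consequences, proved in Section 8.

**Corollary 1 (Well-conditioned features).** *Let $\delta\le10^{-4}$ and $m\ge Cd\log(d/\delta)$. Over instances with $H=I$ and $\rho\le48d$, the worst-case $(1-\delta)$-quantile of $\|\hat w_\infty-w^*\|$ is of order*
$$\sqrt{\frac{d+L}{m}}+\frac{d^{5/2}}{m^2}.$$
*The same holds if we also require $b^*\le\log3$.*

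For $d\log d\ll m\ll d^{5/4}$, the error of the ordinary MLE can thus diverge although all true logits are bounded. On the same instances, the error of $\hat w_{b^*}$ tends to zero by Theorem 3.

This effect requires features to interact. It disappears when each comparison uses a single feature.

**Corollary 2 (One salient feature).** *Suppose $|\tau(i,j)|=1$ for all pairs and $m\ge C\rho\log(d/\delta)$. With probability at least $1-\delta$, for every $k\in[d]$,*
$$|(\hat w_\infty-w^*)_k|\le C\sqrt{\frac{\log(d/\delta)}{mH_{kk}}}.$$

**Corollary 3 (Estimating the ranking).** *Let $\alpha_k>0$ be the $k$-th smallest of the gaps $|\langle w^*,U_i-U_j\rangle|$, $(i,j)\in P$. Let $\bar\rho=\max_P(U_i-U_j)^TH^{-1}(U_i-U_j)$. If*
$$m\ge C\max\left\{\Big(\rho+\frac{\bar\rho}{\alpha_k^2}\Big)\log\frac n\delta,\ \ \frac{\sqrt{\rho\bar\rho d}}{\alpha_k},\ \ \Big(\frac{\rho^3\bar\rho d^2}{\alpha_k^2}\Big)^{1/4}\right\},$$
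*then with probability at least $1-\delta$, the ranking given by $\hat w_\infty$ misorders at most $k-1$ pairs.*

For FBTL with $\rho\asymp d$ and $\alpha_k\le1$, this asks for order $d\log(n/\delta)/\alpha_k^2+d^{3/2}/\alpha_k$ samples. The corresponding corollary of Bower and Balzano asks for at least order $d^2\log(d/\delta)/\alpha_k^2$.

## 4 Conclusion

We have determined the worst-case error of maximum likelihood in the salient feature preference model in terms of the Fisher information and the leverage. The answer contains a term beyond the usual variance and bias, and constraining the logits caps that term. Our results are theoretical, and we have not optimized the constants. It would be useful to have a checkable condition on the features that rules out the extra term, and to treat selection functions that must be learned from the data.

# Supplement

## 5 Proof of Theorem 1

We use two published inequalities.

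**Matrix Chernoff inequality** (Tropp, 2012). Let $X_\ell$ be independent positive semidefinite $d\times d$ matrices with $\|X_\ell\|\le R$ and $\sum_\ell\mathbb EX_\ell=mI$. For $\gamma\in[0,1]$,
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_\ell X_\ell\Big)\le(1-\gamma)m\Big)\le de^{-\gamma^2m/(2R)}.$$

**Talagrand's inequality** (Klein and Rio, 2005, Theorem 1.1). Let $Z=\sup_f\sum_\ell f(X_\ell)$, where the $X_\ell$ are independent and $f$ ranges over a countable class with $\mathbb Ef(X_\ell)=0$ and $|f(X_\ell)|\le R$. Put $v=\sup_f\sum_\ell\mathbb Ef(X_\ell)^2+2R\,\mathbb EZ$. For $t>0$,
$$\mathbb P(Z\ge\mathbb EZ+t)\le e^{-t^2/(2v+3Rt)}.$$

Three auxiliary lemmas follow the main argument.

**Step 1: the sampled pairs.** Let
$$\theta_\ell=\langle w^*,x_\ell\rangle,\qquad v_\ell=h(\theta_\ell),\qquad G=\sum_\ell v_\ell x_\ell x_\ell^T,\qquad\gamma=\sqrt{\varepsilon\log(d/\delta)}.$$
Identifiability gives $d\le\binom n2$. So in both cases of the theorem, $\gamma$ is below any prescribed constant once $C$ is large.

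Apply the matrix Chernoff inequality to $v_\ell H^{-1/2}x_\ell x_\ell^TH^{-1/2}$, with $R=\rho/4$. Except with probability $d(\delta/d)^2\le\delta/4$,
$$G\succeq(1-\gamma)mH,\qquad\text{and hence}\qquad G^{-1}\preceq(1+\gamma)^2H^{-1}/m.\tag{3}$$

Condition on sampled pairs that satisfy (3). Put $z_\ell=G^{-1/2}x_\ell$ and $\kappa=2\varepsilon\le1/64$. Then
$$\sum_\ell v_\ell z_\ell z_\ell^T=I,\qquad\sum_\ell v_\ell\|z_\ell\|^2=d,\qquad\|z_\ell\|^2\le\kappa.$$
The residuals $\xi_\ell=y_\ell-\sigma(\theta_\ell)$ are independent and centered, with variance $v_\ell$ and $|\xi_\ell|\le1$. Define
$$g=\sum_\ell\xi_\ell z_\ell,\qquad u_\ell=\langle z_\ell,g\rangle,\qquad J=\{\ell:|u_\ell|\le1/4\},\qquad\tilde w=w^*+G^{-1/2}g.$$
Note that $\mathbb E\,gg^T=I$ and $g=\sum_\ell v_\ell u_\ell z_\ell$. Finally, let
$$\phi(s)=\frac{s^2}{2+|s|},\qquad\Phi(r)=\sum_{\ell\in J}v_\ell\,\phi(\langle z_\ell,r\rangle).$$

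**Step 2: four events.** Each of the following events fails with conditional probability at most $\delta/8$.

First, by Lemma 2,
$$\sum_{\ell\notin J}v_\ell e^{2|u_\ell|}\le\kappa.\tag{4}$$

Second, apply Lemma 1 to the seminorm $a\mapsto\|MG^{-1/2}a\|$ with $s=\log(8/\delta)$. Its mean at $g$ is at most $\sqrt{\operatorname{tr}(MG^{-1}M^T)}$, so (3) gives
$$\|M(\tilde w-w^*)\|\le(1+C\gamma)\sqrt{\operatorname{tr}V/m}+C\sqrt{\|V\|L/m}.\tag{5}$$

Third, let $Q=\sum_\ell v_\ell u_\ell^4$. Independence and $\mathbb E\xi_k^4\le v_k$ give
$$\mathbb Eu_\ell^4\le3\|z_\ell\|^4+\sum_kv_k\langle z_\ell,z_k\rangle^4\le4\|z_\ell\|^4,$$
so $\mathbb EQ\le4\kappa d$. The norm $a\mapsto(\sum_\ell v_\ell\langle z_\ell,a\rangle^4)^{1/4}$ is at most $\kappa^{1/4}\|a\|$. Lemma 1 therefore yields
$$Q\le C\kappa(d+L^2).\tag{6}$$

The fourth event is needed only for finite $b$. For each pair, apply Lemma 1 to $a\mapsto|\langle G^{-1/2}x_{ij},a\rangle|$ with $s=\log(8n^2/\delta)$. A union bound gives
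$$\max_P|\langle x_{ij},\tilde w-w^*\rangle|\le2\sqrt\kappa+6\sqrt{\kappa s}\le1,$$
so $\tilde w\in\mathcal W(b)$.

The rest of the proof is deterministic on these events.

**Step 3: expansion at $\tilde w$.** Let $F(a)=\mathcal L_m(w^*+G^{-1/2}a)$. This function is strictly convex because $G\succ0$. Using both expressions for $g$,
$$\nabla F(g)=\sum_\ell v_\ell q_\ell z_\ell,\qquad q_\ell=\frac{\sigma(\theta_\ell+u_\ell)-\sigma(\theta_\ell)}{v_\ell}-u_\ell.$$
Since $|h'|\le h$,
$$e^{-|s|}h(\theta)\le h(\theta+s)\le e^{|s|}h(\theta).\tag{7}$$
Integrating gives $|q_\ell|\le e^{|u_\ell|}-1-|u_\ell|$. In particular, $|q_\ell|\le u_\ell^2\le1/16$ for $\ell\in J$.

Write $D_\theta(s)=\int_0^s(s-t)h(\theta+t)\,dt\ge0$. Taylor's formula reads
$$F(g+r)-F(g)=\langle\nabla F(g),r\rangle+\sum_\ell D_{\theta_\ell+u_\ell}(\langle z_\ell,r\rangle).$$
By Lemma 3(i) and (7), the sum is at least $e^{-1/4}\Phi(r)\ge\frac34\Phi(r)$. Lemma 3(iii), with $\bar q=1/16$, bounds the linear term. Hence for every $r$,
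$$F(g+r)-F(g)\ge\tfrac12\Phi(r)-\big(\sqrt{2Q}+2\sqrt\kappa\big)\sqrt{\Phi(r)}.\tag{8}$$

By Lemma 3(ii), $\Phi(r)\to\infty$ as $\|r\|\to\infty$. So $F$ is coercive, and $\hat w_b$ exists and is unique. Put $\hat r=G^{1/2}(\hat w_b-\tilde w)$. Since $\tilde w$ is feasible, the left side of (8) is nonpositive at $\hat r$. Together with (6), this gives
$$\Phi(\hat r)\le16Q+32\kappa\le C\varepsilon(d+L^2).\tag{9}$$

**Step 4: the size of the remainder.** Lemma 3(ii) gives
$$\|\hat r\|^2\le8\Phi(\hat r)+8\kappa\Phi(\hat r)^2.$$
For finite $b$, both $\hat w_b$ and $\tilde w$ lie in $\mathcal W(b)$, so $|\langle z_\ell,\hat r\rangle|\le2b$. The first part of Lemma 3(ii) and $b\ge1$ then also give
$$\|\hat r\|^2\le2(2+2b)\Phi(\hat r)\le8b\,\Phi(\hat r).$$

If $L^2\le d$, these bounds and (9) show that $\|\hat r\|^2\le C\Psi_b$. If $L^2>d$, the first bound shows that $\|\hat r\|^2\le C(\varepsilon L^2+\varepsilon^3L^4)\le CL$, because $\varepsilon L\le1$. In both cases, (3) gives
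$$\|M(\hat w_b-\tilde w)\|\le C\sqrt{\|V\|(L+\Psi_b)/m}.$$
Adding (5) proves the theorem. The total failure probability is at most $\delta/4+4\cdot\delta/8<\delta$. ∎

The following lemmas use the notation and conditioning of Step 1.

**Lemma 1.** *Let $N$ be a seminorm with $N(a)\le\Lambda\|a\|$ for all $a$, and let $0<s\le1/\kappa$. With probability at least $1-e^{-s}$,*
$$N(g)\le(1+\sqrt{\kappa s})\,\mathbb EN(g)+6\Lambda\sqrt s.$$

*Proof.* Write $N$ as a countable supremum of linear forms of norm at most $\Lambda$. Talagrand's inequality applies with $R=\Lambda\sqrt\kappa$ and $v\le\Lambda^2+2R\,\mathbb EN(g)$. With probability at least $1-e^{-s}$,
$$N(g)-\mathbb EN(g)\le\sqrt{2vs}+3Rs\le\Lambda\sqrt{2s}+2\sqrt{Rs\,\mathbb EN(g)}+3\Lambda\sqrt s.$$
By the AM–GM inequality, the middle term is at most $\sqrt{\kappa s}\,\mathbb EN(g)+\Lambda\sqrt s$. ∎

**Lemma 2.** *If $\kappa\log(d/\delta)$ is below a small universal constant, then (4) holds with probability at least $1-\delta/8$.*

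*Proof.* Indices with $z_\ell=0$ lie in $J$. For any other $\ell$, put $s=\|z_\ell\|$ and
$$t=\frac1{16s\sqrt\kappa}\ge\frac1{16\kappa}\ge4.$$
The variable $u_\ell$ has variance $s^2$, and it is a sum of independent centered terms bounded by $s\sqrt\kappa$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\pm tu_\ell}\le e^{t^2s^2}\le e^{t/16}.$$
When $|u_\ell|>1/4$, we have $2|u_\ell|\le t|u_\ell|-t/8$. Therefore
$$\mathbb E\big[e^{2|u_\ell|}\mathbf 1\{\ell\notin J\}\big]\le2e^{-t/16}\le Ct^{-2}e^{-t/32}\le C\kappa\|z_\ell\|^2e^{-1/(512\kappa)}.$$
Multiply by $v_\ell$ and sum over $\ell$. By Markov's inequality, (4) fails with probability at most $Cde^{-1/(512\kappa)}\le\delta/8$. ∎

**Lemma 3.** *Assume (4). The following hold for all $\theta,s\in\mathbb R$ and $r\in\mathbb R^d$.*

*(i) $D_\theta(s)\ge h(\theta)\phi(s)$.*

*(ii) $\sum_{\ell\in J}v_\ell\langle z_\ell,r\rangle^2\ge\frac12\|r\|^2$, and $\|r\|\le2\sqrt{\Phi(r)}+2\sqrt\kappa\,\Phi(r)$.*

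*(iii) If $|q_\ell|\le\bar q$ for $\ell\in J$ and $|q_\ell|\le e^{|u_\ell|}$ for $\ell\notin J$, then*
$$\Big|\sum_\ell v_\ell q_\ell\langle z_\ell,r\rangle\Big|\le(\bar q+2\kappa)\Phi(r)+\bigg(\Big(2\sum_{\ell\in J}v_\ell q_\ell^2\Big)^{1/2}+2\sqrt\kappa\bigg)\sqrt{\Phi(r)}.$$

*Proof.* (i) By (7), $D_\theta(s)\ge h(\theta)(e^{-|s|}+|s|-1)$, which is Bach's inequality. It remains to check that $(2+s)e^{-s}+s-2\ge0$ for $s\ge0$. This function vanishes at zero and has derivative $1-(1+s)e^{-s}\ge0$.

(ii) By (4), $\sum_{\ell\notin J}v_\ell\|z_\ell\|^2\le\kappa^2\le1/2$. This gives the first claim. Since $|\langle z_\ell,r\rangle|\le\sqrt\kappa\|r\|$, it follows that
$$\|r\|^2\le2\big(2+\sqrt\kappa\|r\|\big)\Phi(r).$$
For nonnegative numbers, $y^2\le a+a'y$ implies $y\le\sqrt a+a'$. This gives the second claim.

(iii) The same implication gives $|s|\le\phi(s)+\sqrt{2\phi(s)}$. By Cauchy–Schwarz, the indices in $J$ contribute at most
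$$\bar q\,\Phi(r)+\Big(2\Phi(r)\sum_{\ell\in J}v_\ell q_\ell^2\Big)^{1/2}.$$
By Cauchy–Schwarz and (4), the other indices contribute at most $\sqrt\kappa\|r\|$. Bound $\|r\|$ by (ii). ∎

## 6 Proof of Theorem 2

**Building instances.** Put
$$n_0=\lfloor\rho_0/12\rfloor\ge4d,\qquad p=\frac1{2n_0-1}\in\Big[\frac6{\rho_0},\frac{12}{\rho_0}\Big],\qquad\nu=mp\asymp\frac1\varepsilon.$$
Take a spanning list of at most $n_0$ vectors, and pad it with zeros to length $n_0$. Use the list as the features of the first $n_0$ items, and add $n_0$ items with zero features. Set $\tau(i,j)=[d]$ if $i\le n_0<j$, and $\tau(i,j)=\emptyset$ otherwise.

Each list entry is then drawn with probability $p$, and every other draw gives the zero vector. Let $H_1$ be the Fisher information of this instance. If $b^*\le\log3$, then $H_1\succeq\frac3{16}p\,xx^T$ for each entry $x$. Hence $\rho\le16/(3p)\le\rho_0$.

**Prescribing the information.** For an orthogonal matrix $O$, let $T=H_0^{1/2}OH_1^{-1/2}$. Replace each entry $x$ by $Tx$, and $w^*$ by $T^{-T}w^*$. The logits and $\rho$ are unchanged, and the information becomes $H_0$. The error $\Delta=\hat w_b-w^*$ becomes $\Delta'=H_0^{-1/2}OH_1^{1/2}\Delta$.

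Given $v\ne0$, choose $O$ to align $H_1^{-1/2}v$ with a top right singular vector of $MH_0^{-1/2}$. Then
$$\|M\Delta'\|^2\ge\|V\|\,\frac{\langle v,\Delta\rangle^2}{v^TH_1^{-1}v}.\tag{10}$$

**Part (a).** Use the *product instance*, with list $e_1,\dots,e_d$ and $w^*=0$. Let $Z$ count the vectors $e_k$ that are never drawn, and put $\pi=(1-p)^m$. Then
$$\pi\ge e^{-2pm}\ge\sqrt{\delta/d},\qquad \mathbb EZ=d\pi,\qquad\mathbb EZ^2\le d\pi+d^2\pi^2.$$
By the second moment inequality,
$$\mathbb P(Z>0)\ge\frac{d\pi}{1+d\pi}\ge\frac{\sqrt\delta}{1+\sqrt\delta}>\delta.$$
On this event the likelihood does not depend on one of the coordinates.

**Part (b).** It suffices to obtain each of the three terms on a separate instance. Recall that an undefined estimator has infinite error.

*The term $\|V\|L$.* In the product instance, $H_1=pI/4$. Let $N_k$ count the draws of $e_k$, and let $W_k$ be the number of wins minus losses among them. Then $\Delta_k$ is $\log\frac{N_k+W_k}{N_k-W_k}$ clipped to $[-b,b]$, so $|\Delta_k|\ge|W_k|/N_k$. By Chernoff's bound, the event $\mathcal E$ that every $N_k$ lies in $[\nu/2,2\nu]$ has probability at least $1-2de^{-\nu/8}\ge1-\delta$.

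For an integer $1\le t\le\nu/2$, split the samples into $t$ blocks of size at least $m/(2t)$. The contribution of one block to $W_k$ is symmetric. It has variance $\mu\ge\nu/(2t)\ge1$ and fourth moment at most $4\mu^2$. By the Paley–Zygmund inequality, it is at least $\sqrt{\mu/2}$ with probability at least $1/32$. Hence
$$\mathbb P\big(W_k\ge\sqrt{t\nu}/2\big)\ge32^{-t}.\tag{11}$$
Take $t=\lfloor L/7\rfloor$. With probability at least $\sqrt\delta-\delta>\delta$, we get $\Delta_1^2\ge t/(16\nu)$. Now apply (10) with $v=e_1$.

*The term $\operatorname{tr}V$.* Use the product instance with $O=I$. Let $B_k$ be the columns of $MH_0^{-1/2}$, so that
$$\sum_k\|B_k\|^2=\operatorname{tr}V,\qquad\|M\Delta'\|^2=\frac p4\Big\|\sum_k\Delta_kB_k\Big\|^2.$$
The variable $\sum_k\|B_k\|^2\mathbf 1\{|W_k|\ge\sqrt\nu/2\}$ is at most $\operatorname{tr}V$. By (11) and symmetry, its mean is at least $\operatorname{tr}V/16$. It is therefore at least $\operatorname{tr}V/32$ with probability at least $1/32$. On $\mathcal E$, this implies $\sum_k\Delta_k^2\|B_k\|^2\ge c\operatorname{tr}V/\nu$.

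Given all the $N_k$ and $|W_k|$, the signs of the nonzero $\Delta_k$ are independent and uniform. The fourth moment of the norm of a sum of vectors with random signs is at most three times the squared second moment. So by Paley–Zygmund, with conditional probability at least $1/12$,
$$\Big\|\sum_k\Delta_kB_k\Big\|^2\ge\frac12\sum_k\Delta_k^2\|B_k\|^2.$$
Thus $\|M\Delta'\|^2\ge c\operatorname{tr}V/m$ with probability at least $(1/32-\delta)/12>\delta$.

*The term $\|V\|\Psi_b$.* If $\varepsilon d$ is below a universal constant, then $\Psi_b\le C$, and the term $\|V\|L$ already covers this one. Otherwise, put
$$K=d-2,\qquad j=\max\Big\{1,\Big\lceil\frac{K}{b\nu^2}\Big\rceil\Big\},\qquad A=\frac{c_1K}{j\nu},\qquad c_1=2^{-18}.$$
The *hard instance* has $w^*=(\log3,\log3,0,\dots,0)$ and the following list of at most $4K$ vectors:

- $e_1+e_k$ and $e_1-e_k$, once each, for $k=3,\dots,d$;
- $e_2$, repeated $K$ times;
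- $A(e_1-e_2)$, repeated $j$ times.

Let $v=e_1-e_2$. The first two groups contribute at least $\frac3{16}Kp(e_1e_1^T+e_2e_2^T)\succeq\frac3{32}Kp\,vv^T$ to $H_1$. The third contributes $\frac14jpA^2vv^T$. Therefore
$$\frac1{v^TH_1^{-1}v}\ge cp\,(K+jA^2).$$
Lemma 4 below gives $\langle v,\Delta\rangle\ge c/\nu$ with probability at least $0.9$. On that event,
$$\frac{\langle v,\Delta\rangle^2}{v^TH_1^{-1}v}\ge\frac cm\cdot\frac K\nu\Big(1+\frac K{j\nu^2}\Big)\ge\frac cm\cdot\frac K\nu\Big(1+\min\Big\{\frac K{\nu^2},b\Big\}\Big)\ge\frac{c\,\Psi_b}{m}.\tag{12}$$
Inequality (10) completes the proof. ∎

**Lemma 4.** *Suppose $\nu\ge C\log d$ and $K\ge C\nu$. In the hard instance, with probability at least $0.9$, the estimator $\hat w=\hat w_\infty$ exists, equals $\hat w_b$, and satisfies*
$$2^{-12}/\nu\le\hat w_1-\hat w_2\le2^{12}/\nu,$$
*where $\hat w_1,\hat w_2$ denote its first two coordinates. In particular, when $b=\infty$, the fitted logit of $A(e_1-e_2)$ is at least $c\,\varepsilon^2d$, although its true logit is zero.*

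*Proof.* **A typical sample.** Let $n_k^\pm$ count the draws of $e_1\pm e_k$, and let $\xi_k^\pm$ be the number of wins among them minus $\frac34n_k^\pm$. Define $n'$ and $\xi'$ in the same way for $e_2$. Let $n''$ count the draws of $A(e_1-e_2)$.

By Chernoff's bound, with probability at least $0.99$ the counts $n_k^\pm$, $n'$ and $n''$ are all within a factor of two of their means $\nu$, $K\nu$ and $j\nu$. Condition on such counts, and set
$$\omega_k=\Big(\frac1{n_k^+}+\frac1{n_k^-}\Big)^{-1}\in\Big[\frac\nu4,\nu\Big],\qquad E_k=\xi_k^+-\xi_k^-,$$
$$X=\sum_k\omega_k\Big(\frac{\xi_k^+}{n_k^+}+\frac{\xi_k^-}{n_k^-}\Big),\qquad Y=\frac1\nu\sum_kE_k^2.$$

The variables $X$ and $\xi'$ are centered, with variance at most $K\nu$. The variable $Y$ has mean in $[3K/16,3K/4]$ and variance at most $CK$. By Chebyshev's and Hoeffding's inequalities, with probability at least $0.95$,
$$|X|\le\frac K{1024},\qquad|\xi'|\le c_1K,\qquad\frac K6\le Y\le K,\qquad\max_{k,\pm}|\xi_k^\pm|\le\frac\nu{64}.\tag{13}$$
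Assume (13). Each of the spanning vectors $e_1\pm e_k$ and $e_2$ has then been observed with both outcomes. So $\hat w$ exists and is unique.

**Eliminating the rare features.** Fix the first weight at $\theta$. Let $\alpha$ be the value of the $k$-th weight that minimizes the loss, and write $\zeta^\pm=\sigma(\theta\pm\alpha)-\frac34$. The first-order condition in $\alpha$ says that two residuals agree:
$$s_k(\theta):=\xi_k^+-n_k^+\zeta^+=\xi_k^--n_k^-\zeta^-.\tag{14}$$
Let $S(\theta)=\sum_ks_k(\theta)$. Then $-2S$ is the derivative of the loss of the first group after minimizing over the rare weights. That function is convex, so $S$ is nonincreasing.

Take $\theta=\log3+a/\nu$ with $0\le a\le2^{11}$, and let $\bar\zeta=\sigma(\theta)-\frac34\in[0,a/(4\nu)]$. By (14),
$$n_k^+\zeta^+-n_k^-\zeta^-=E_k.$$
The numbers $\zeta^+-\bar\zeta$ and $\zeta^--\bar\zeta$ have opposite signs, so $n_k^\pm|\zeta^\pm-\bar\zeta|\le|E_k|+2\nu\bar\zeta$. Together with Cauchy–Schwarz, this gives
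$$|\zeta^\pm|\le\frac{2|E_k|}\nu+5\bar\zeta\le\frac18,\qquad(\zeta^+)^2+(\zeta^-)^2\ge\frac{E_k^2}{8\nu^2}.\tag{15}$$

The function $\sigma^{-1}$ has derivative $16/3$ at $3/4$, and its second derivative lies in $[4,64]$ on $[5/8,7/8]$. Expanding the identity $\sigma^{-1}(\frac34+\zeta^+)+\sigma^{-1}(\frac34+\zeta^-)=2\theta$ gives
$$\frac{2a}\nu=\frac{16}3(\zeta^++\zeta^-)+R_k,$$
where $R_k$ is between $2$ and $32$ times $(\zeta^+)^2+(\zeta^-)^2$. By (15),
$$\frac{E_k^2}{4\nu^2}\le R_k\le\frac{512E_k^2+200a^2}{\nu^2}.$$
Substituting $\zeta^\pm=(\xi_k^\pm-s_k)/n_k^\pm$ gives the exact formula
$$s_k(\theta)=\omega_k\Big(\frac{\xi_k^+}{n_k^+}+\frac{\xi_k^-}{n_k^-}-\frac{3a}{8\nu}+\frac3{16}R_k\Big).$$
Sum over $k$. Since we may assume $\nu\ge38a^2$,
$$X+\frac3{256}Y-aK\le S(\theta)\le X+96Y+K-\frac3{32}aK.$$
With (13), we conclude that
$$S(\log3+2^{-11}/\nu)\ge2^{-11}K,\qquad S(\log3+2^{11}/\nu)\le-K.\tag{16}$$

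**The remaining two weights.** Let $\hat R$ be the sum of the fitted residuals $y_\ell-\sigma(\langle\hat w,x_\ell\rangle)$ over the third group. However poorly that group is fitted,
$$|A\hat R|\le An''\le2c_1K.$$
The first-order conditions for the first two weights are
$$2S(\hat w_1)=-A\hat R,\qquad\xi'-n'\big(\sigma(\hat w_2)-\tfrac34\big)=A\hat R.$$
The first gives $|S(\hat w_1)|\le c_1K$. By (16) and monotonicity,
$$2^{-11}/\nu\le\hat w_1-\log3\le2^{11}/\nu.$$
The second gives $|\sigma(\hat w_2)-\frac34|\le6c_1/\nu$. The derivative of $\sigma^{-1}$ is below $10$ on $[5/8,7/8]$, so
$$|\hat w_2-\log3|\le60c_1/\nu\le2^{-12}/\nu.$$
This proves the bounds on $\hat w_1-\hat w_2$.

**Feasibility.** By (15) and the last display, the fitted logits of the first two groups lie in $[0,\log7]$, and $\log7<3\le b$. For finite $b$, the choice of $j$ gives $A\le c_1b\nu$. The fitted logit of the third group then lies in $[0,2^{-6}b]$. Hence $\hat w\in\mathcal W(b)$, and $\hat w=\hat w_b$. ∎

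**Remark (FBTL and top-$t$ selection).** Use the hard list as items, add zero items, and take the top-$t$ selection function for any $3\le t\le d$. Every difference $U_i-U_j$ has at most three nonzero coordinates, so $x_{ij}=U_i-U_j$.

Let $p$ be the probability that a given list item is compared with a zero item. Let $n\to\infty$ with $d$ fixed and $\nu=mp$ tending to a prescribed value allowed by Lemma 4. The probability that two list items are ever compared is $O(\nu d^2/n)$, so Lemma 4 holds with probability $0.9-o(1)$.

The additional pairs only increase the information. Their vectors are differences of list entries, so $\rho\le64/(3p)$ and $\varepsilon\le22/\nu$. Thus (12) holds for these selection functions too, with $H$ in place of $H_1$.

## 7 Proof of Theorem 3

We keep the notation of Section 5. Since $\Sigma\succeq4H$, we have $x_{ij}^T\Sigma^{-1}x_{ij}\le\rho/4$. The matrix Chernoff inequality therefore gives $\sum_\ell x_\ell x_\ell^T\succeq m\Sigma/2$, except with probability $\delta/4$. Assume this event, (3), (4), and the bound $\|g\|^2\le C(d+L)$ from Lemma 1. Together they have probability at least $1-\delta$.

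The set $\mathcal W(b)$ is compact and the loss is strictly convex, so $\hat w_b$ is well defined. Put
$$\Delta=\hat w_b-w^*,\qquad a=G^{1/2}\Delta,\qquad\mathcal D=\sum_\ell D_{\theta_\ell}(\langle x_\ell,\Delta\rangle).$$
Since $w^*$ is feasible, $F(a)\le F(0)$. Equivalently,
$$\mathcal D\le\langle g,a\rangle=\sum_\ell v_\ell u_\ell\langle z_\ell,a\rangle.$$
Apply Lemma 3(iii) with $q_\ell=u_\ell$ and $\bar q=1/4$. We have $\sum_\ell v_\ell u_\ell^2=\|g\|^2$, and $\Phi(a)\le\mathcal D$ by Lemma 3(i). Hence
$$\mathcal D\le\tfrac12\mathcal D+\big(\sqrt2\|g\|+2\sqrt\kappa\big)\sqrt{\mathcal D},$$
and so $\mathcal D\le C(d+L)$.

All logits on the segment from $w^*$ to $\hat w_b$ lie in $[-b,b]$. This gives two lower bounds, the second by Lemma 3(i):
$$\mathcal D\ge\frac{h(b)}2\sum_\ell\langle x_\ell,\Delta\rangle^2\ge\frac{m\lambda}{16e^b}\|\Delta\|^2,\qquad\mathcal D\ge\frac{\|a\|^2}{2+2b}\ge\frac{m\|\Delta\|^2}{4(1+b)\|H^{-1}\|}.$$
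The theorem follows. ∎

**Optimality.** This is a standard application of Assouad's lemma. Take the list $e_1,\dots,e_d$ from Section 6, for which $\lambda=p$. Let $b\ge1$, $m\ge e^b/\lambda$, and $\eta=\frac12\sqrt{e^b/(\lambda m)}\le\frac12$. Consider the parameters $\{b-\eta,b\}^d\subset\mathcal W(b)$.

For two parameters that differ in one coordinate, the Kullback–Leibler divergence is at most $mp\,e^{1/2-b}\eta^2/2<1/4$. Their total variation distance is therefore below $1/2$.

Round any estimator to this cube. By Assouad's lemma, for some parameter it gets at least $d/4$ coordinates wrong in expectation, and hence at least $d/8$ wrong with probability at least $1/8$. On that event its squared error is at least $d\eta^2/32=e^bd/(128\lambda m)$.

## 8 Proofs of the Corollaries

**Corollary 1.** Apply Theorems 1 and 2 with $M=H_0=I$, $b=\infty$ and $\rho_0=48d$. Then $\Psi_\infty/m\asymp d^2/m^2+d^5/m^4$, and the first of these terms is at most $d/m$. ∎

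**Corollary 2.** The matrix $H$ is diagonal, and the likelihood separates over coordinates. Coordinate $k$ is a one-dimensional instance with information $H_{kk}$ and leverage at most $\rho$. In dimension one, $\Psi_\infty\le2$. Apply Theorem 1 to each coordinate with failure probability $\delta/d$. ∎

**Corollary 3.** For each pair, apply Theorem 1 with $M=(U_i-U_j)^T$ and failure probability $\delta/n^2$. With probability at least $1-\delta$, all pairs satisfy
$$\langle\hat w_\infty-w^*,U_i-U_j\rangle^2\le\frac{C\bar\rho}m\Big(\log\frac n\delta+\frac{\rho d}m+\frac{\rho^3d^2}{m^3}\Big)<\alpha_k^2.$$
Every pair with gap at least $\alpha_k$ is then ordered correctly, and at most $k-1$ pairs have a smaller gap. ∎
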